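# LOWER AND UPPER ITERATION BOUNDS FOR TWO DIAGONAL CONJUGATE GRADIENT LIKE METHODS WITH EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DPRP and DLS methods of Mohammad, Sulaiman and Mamat scale the gradient by componentwise secant ratios clipped to an interval $[\ell,u]$, and add a Polak–Ribière–Polyak or Liu–Storey term. We study them with exact line search on $m$-strongly convex functions with $M$-Lipschitz gradient. Let $\kappa=M/m$. As $\varepsilon\to0$, DPRP reaches relative accuracy $\varepsilon$ in $O(\kappa(u/\ell)\log(1/\varepsilon))$ iterations, and the bound for DLS has the additional factor $1+(u\ell)^{-1/2}$. Examples in a fixed dimension attain both bounds up to absolute constants, provided that $\kappa\ge2$ and that $u/\ell$ and $u\ell M^2$ exceed an absolute constant. In particular, for $m=1$, $[\ell,u]=[1/M,1/m]$ and large $\kappa$, the worst-case orders are $\kappa^2\log(1/\varepsilon)$ for DPRP and $\kappa^{5/2}\log(1/\varepsilon)$ for DLS.

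2020 *Mathematics Subject Classification.* Primary: 65K05, 90C60; Secondary: 90C25, 90C52.

*Key words and phrases.* Conjugate gradient methods, diagonal secant scaling, linear convergence, lower bounds.

## 1. Introduction

A diagonal scaling is an inexpensive way to bring curvature information into a conjugate gradient (CG) method. Han et al. [7] obtained such a scaling by solving the secant equation separately in each coordinate. Mohammad, Sulaiman and Mamat [11] combined a safeguarded scaling of this kind with the CG parameters of Dong et al. [4], obtaining the DPRP and DLS methods. Their Theorem 4.3 states R-linear convergence for strongly convex functions under the Wolfe line search. Its constant involves the dimension and comes from a lemma that assumes a positive lower bound on the gradient norms. This leaves open how fast a rate can be guaranteed in terms of the condition number and the safeguards.

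De Klerk et al. [3] found the exact worst-case rate of steepest descent with exact line search, which gives $\Theta(\kappa\log(1/\varepsilon))$ iterations. For the classical PRP method, Das Gupta et al. [2] proved an $O(\kappa^2\log(1/\varepsilon))$ bound and computed examples on which a few iterations do no better than steepest descent. Knyazev and Lashuk [8] showed that variable preconditioning can slow CG to the worst-case rate of preconditioned steepest descent. Theirs is the closest lower bound that we know of, but its preconditioners are full matrices chosen by an adversary. Here they are diagonal and are computed by the method itself. Recently, Li and Yuan [9] determined the accuracy of diagonal estimates from one secant pair and derived contraction bounds for diagonal metrics without a CG term.

Let $0<\ell\le1\le u$ be the safeguards, and put

$$
\Gamma_{\rm DPRP}=\kappa\,\frac u\ell,\qquad 
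\Gamma_{\rm DLS}=\kappa\,\frac u\ell\Big(1+\frac1{\sqrt{u\ell}}\Big).
$$

We write $\Gamma$ for the constant of the method under discussion. Our contributions are:

- Proving that, with exact line search, each method needs $O(\Gamma\log(1/\varepsilon))$ iterations as $\varepsilon\to0$, in every dimension.
- Constructing examples in a fixed dimension that attain this order when $\kappa\ge2$ and $u/\ell$ and $u\ell M^2$ are large enough.
- Deducing that, in this range, no uniform version of [11, Theorem 4.3] has a factor better than $1-O(1/\Gamma)$ when the sufficient decrease parameter is at most $2/5$.
- Showing that, with exact line search, the extra factor for DLS disappears if the diagonal matrix is also inserted in the CG parameter.

Prescribing a symmetric orbit and then fitting a function to it is an established technique; see Powell [13] and Dai [1]. Bump perturbations of a quadratic were used in this way by Liu et al. [10]. The new part here is the orbit. It makes the secant rule produce both very small and very large entries, and it can keep DLS in long sequences of very short steps.

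Section 2 describes the methods, Section 3 proves the upper bounds, and Section 4 proves the lower bounds. We use $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Superscripts on vectors denote components, and $t_+=\max\{t,0\}$.

## 2. Algorithm

For the problem $\min_{x\in\mathbb R^n}f(x)$, write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The safeguarded matrix of [11] is $Q_k=\operatorname{diag}(q_k^i)$, where

$$
q_k^i=\begin{cases}\max\{\min\{s_{k-1}^i/y_{k-1}^i,\ u\},\ \ell\},&y_{k-1}^i\ne0,\\ 1,&y_{k-1}^i=0.\end{cases}\tag{1}
$$

The CG parameters of [11] contain a correction proportional to $g_k^\top d_{k-1}$. It vanishes under exact line search, and the parameters become

$$
\beta_k^{\rm DPRP}=\frac{(g_k^\top y_{k-1})_+}{\|g_{k-1}\|^2},\qquad
\beta_k^{\rm DLS}=\frac{(g_k^\top y_{k-1})_+}{-g_{k-1}^\top d_{k-1}}.\tag{2}
$$

**Algorithm 1** (the methods of [11] with exact line search).

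*Input:* $x_0\in\mathbb R^n$, $0<\ell\le1\le u$ and $\eta>0$. Set $k=0$ and $Q_0=I$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* If $k=0$, or if the restart test $|g_k^\top y_{k-1}|\,\|d_{k-1}\|\ge\eta\|g_k\|$ holds, set $d_k=-Q_kg_k$. Otherwise set $d_k=-Q_kg_k+\beta_kd_{k-1}$.

*Step 3.* Let $x_{k+1}=x_k+\alpha_kd_k$ minimize $f$ along $d_k$. Increase $k$ and go to Step 1.

**Supposition 2.1.** The function $f$ is differentiable and $m$-strongly convex, and its gradient is $M$-Lipschitz.

Set $\kappa=M/m$, $a=\sqrt{\ell/u}$, $\Delta_k=f(x_k)-\min f$, $G_k=\|g_k\|$, and

$$
w_k=\frac{g_k^\top Q_kg_k}{G_k^2},\qquad D_k=\frac{\|d_k\|}{G_k},\qquad r_k=\frac{\|y_k\|}{G_k},\qquad H_k=\kappa\log\frac{\Delta_k}{\Delta_{k+1}}.
$$

**Lemma 2.2.** *Let Supposition 2.1 hold and let $\Delta_{k+1}>0$. Then*

$$
-g_k^\top d_k=w_kG_k^2,\qquad \|Q_kg_k\|\le\sqrt{uw_k}\,G_k,\qquad \ell\le w_k\le\min\{1,r_k\}D_k,\tag{3}
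$$

$$
H_k\ge r_k^2,\qquad H_k\ge\log\big(1+\|y_k\|^2/G_{k+1}^2\big).\tag{4}
$$

*Proof.* Exact line search gives $y_k^\top d_k=-g_k^\top d_k=g_k^\top Q_kg_k$. Together with $\ell I\preceq Q_k\preceq uI$ and the Cauchy–Schwarz inequality, this proves (3).

We use the standard inequalities [12, Section 2.1]

$$
2m\Delta_k\le G_k^2\le2M\Delta_k,\qquad f(x_k)\ge f(x_{k+1})-g_{k+1}^\top s_k+\frac{\|y_k\|^2}{2M}.
$$

Since $g_{k+1}^\top s_k=0$, they imply

$$
\frac{\Delta_{k+1}}{\Delta_k}\le1-\frac{r_k^2}{\kappa},\qquad \frac{\Delta_k}{\Delta_{k+1}}\ge1+\frac{\|y_k\|^2}{\kappa G_{k+1}^2}.
$$

Take logarithms and use $\kappa\log(1+t/\kappa)\ge\log(1+t)$ for $t\ge0$. □

## 3. Convergence results

In this section Supposition 2.1 holds, $N$ is any index with $\Delta_{N+1}>0$, and $H=\kappa\log(\Delta_0/\Delta_{N+1})$. By (4),

$$
\sum_{k=0}^Nr_k^2\le H,\qquad \sum_{k=1}^Nr_kr_{k-1}\le H.\tag{5}
$$

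The first proof quantifies a property used by Gilbert and Nocedal [5]: a short step makes the PRP parameter small.

**Theorem 3.1.** *Algorithm 1 with the DPRP parameter satisfies*

$$
N\le6\,\Gamma_{\rm DPRP}\log\frac{\Delta_0}{\Delta_{N+1}}+2\log\frac1\ell .
$$

*Proof.* By (2) and (3), $D_k\le\sqrt{ur_kD_k}+r_{k-1}D_{k-1}$. Hence $D_k\le ur_k+2r_{k-1}D_{k-1}$. Since $1/D_{k-1}\le r_{k-1}/\ell$,

$$
\log\frac{D_k}{D_{k-1}}\le\frac{r_kr_{k-1}}{a^2}+2r_{k-1}-1\le\frac{r_kr_{k-1}}{a^2}+2r_{k-1}^2-\frac12 .
$$

Sum over $1\le k\le N$, and use (5), $D_0=1$, $D_N\ge\ell$ and $a\le1$. □

For DLS we need to control the positive parts of

$$
h_k=\frac{g_k^\top y_{k-1}}{G_kG_{k-1}}.
$$

The idea is that a positive $h_k$ reflects growth of the gradient norm, up to second-order terms. This growth must be offset by negative values of $h_k$, and each of those causes a restart.

**Lemma 3.2.** *We have $\sum_{k=1}^N(h_k)_+\le\frac12\log\kappa+4H/a$.*

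*Proof.* Let $\varrho=G_k/G_{k-1}$, and let $\vartheta$ be the angle between $g_k$ and $g_{k-1}$. Then

$$
h_k-\log\varrho=(\varrho-1-\log\varrho)+(1-\cos\vartheta).
$$

If $\varrho\ge1/2$, the first term is at most $(\varrho-1)^2\le r_{k-1}^2\le H_{k-1}$. If $\varrho<1/2$, then $\|y_{k-1}\|/G_k\ge1/\varrho-1\ge1$, so by (4) this term is at most $\log(1/\varrho)\le H_{k-1}$.

If $\cos\vartheta\ge0$, the second term is at most $\sin^2\vartheta\le r_{k-1}^2$. Otherwise $r_{k-1}\ge1$, and it is at most $2r_{k-1}^2$. Therefore

$$
\sum_{k=1}^Nh_k\le\log\frac{G_N}{G_0}+3H\le\frac12\log\kappa+3H.
$$

If $h_k<0$, then $d_k=-Q_kg_k$, and (3) gives $r_k\ge a$. Thus $-h_k\le r_{k-1}\le r_{k-1}r_k/a$. By (5), the negative parts sum to at most $H/a$. □

**Theorem 3.3.** *Algorithm 1 with the DLS parameter satisfies*

$$
N\le8\,\Gamma_{\rm DLS}\log\frac{\Delta_0}{\Delta_{N+1}}+\frac{\log\kappa}{\ell}.
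$$

*Proof.* Put $E_k=aD_k/w_k$ and $\gamma_k=(h_k)_+/\ell$. By (2) and (3), $E_0\le1$ and $E_k\le1+\gamma_kE_{k-1}$.

Define $U_0=1$ and $U_k=1+\gamma_kU_{k-1}$. Then $U_k\ge E_k\ge a/r_k$, so

$$
0\le\log U_N=\sum_{k=1}^N\log\Big(\frac1{U_{k-1}}+\gamma_k\Big)\le\sum_{k=1}^N\Big(\frac{r_{k-1}}a+\gamma_k-1\Big).\tag{6}
$$

Using $r/a\le\frac12+r^2/(2a^2)$ and Lemma 3.2, we get

$$
N\le\frac H{a^2}+\frac{8H}{a\ell}+\frac{\log\kappa}{\ell}.
$$

Finally, $1/(a\ell)=(u/\ell)/\sqrt{u\ell}$. □

**Remark 3.4.** Suppose the numerator of the DLS parameter is replaced by $(g_k^\top Q_ky_{k-1})_+$, as in the usual formula for variable preconditioning [6]. Then (6) holds with $\gamma_k=r_{k-1}/a$. Hence $N\le2\sqrt{NH}/a$, that is,

$$
N\le4\kappa\,\frac u\ell\,\log\frac{\Delta_0}{\Delta_{N+1}}.
$$

So the extra factor in $\Gamma_{\rm DLS}$ comes from leaving $Q_k$ out of this numerator.

## 4. Lower bounds on the linear convergence rate

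**Supposition 4.1.** We have $\kappa\ge2$, $u/\ell\ge C_0$ and $u\ell M^2\ge C_0$, where $C_0$ is a sufficiently large absolute constant.

In our examples the gradient points almost along one coordinate, which always receives the entry $\ell$. At certain steps one other coordinate receives an entry of order $u$. The first such step increases the gradient norm. When $u\ell$ is small, DLS then takes on the order of $(u\ell)^{-1/2}$ very short steps in nearly the same direction. A small perturbation forces $\beta_k=0$, and one more step brings the norm back down. The cycle then repeats with the coordinates permuted.

*Bumps.* Fix a smooth function $\chi$ on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. The *bump* with centre $\zeta_0$, slope $v$ and radius $r$ is

$$
\zeta\mapsto v^\top(\zeta-\zeta_0)\,\chi\big(\|\zeta-\zeta_0\|^2/r^2\big).
$$

At its centre it has value $0$ and gradient $v$. In every dimension its Hessian has norm at most $C_\chi\|v\|/r$, where $C_\chi=6\|\chi'\|_\infty+4\|\chi''\|_\infty$. Fix an integer $T\ge4$ with $5C_\chi/\sqrt{T-3}\le1/25$.

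*Parameters.* Put

$$
\mu=1.2m,\quad\lambda=0.8M,\quad\nu=\max\Big\{a,\frac1{\lambda\sqrt{u\ell}}\Big\},\quad b=\nu^{1/4}a,\quad\bar q=\max\{\ell,2/\lambda\}.
$$

Then $\mu<\lambda$, $\nu\le1.25/\sqrt{C_0}$, and

$$
ua^2=\ell,\qquad a\le\nu,\qquad a/\lambda\le\nu\ell,\qquad\bar qa\le2\nu\ell,\qquad1/(u\lambda)\le\nu a.\tag{7}
$$

We distinguish two cases, using a small absolute constant $\tau_0\le1$.

- **Case 1:** the method is DLS and $u\ell\le\tau_0$. Set $c=1/(20\sqrt T)$, $\omega=\ell/(ca)=\sqrt{u\ell}/c$ and $K=1+\lceil1/\omega\rceil$.
- **Case 2:** the method is DPRP, or it is DLS and $u\ell>\tau_0$. Set $c=\sqrt\nu$ and $K=1$.

In Case 1, $o(1)$ refers to $\nu+\omega\to0$, and the argument for that case fixes $\tau_0$. In Case 2, it refers to $\nu\to0$, and constants may depend on $\tau_0$. All estimates are uniform in the remaining parameters, the step index and the initial state. In both cases,

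$$
\nu=o(c),\qquad c\sqrt T\le1/20,\qquad a^2\le\sqrt\nu\,a=o(b).
$$

*The underlying quadratic.* For $x=(x^0,\dots,x^T)$, define

$$
f_0(x)=\tfrac12x^\top Ax=\frac\mu2(x^0)^2+\frac\lambda2\sum_{j=1}^T(x^j+cx^0)^2.
$$

Then $1.08\,mI\preceq A\preceq0.89\,MI$, and

$$
(Ax)^j=\lambda(x^j+cx^0)\quad(j\ge1),\qquad(Ax)^0=\mu x^0+c\sum_{j\ge1}(Ax)^j.\tag{8}
$$

For $x^0>0$, define $\xi(x)\in\mathbb R^T$ by $\xi^j(x)=(Ax)^j/(a\mu x^0)$. Let $R$ be the permutation matrix that fixes coordinate $0$ and moves the others cyclically, $1\to2\to\dots\to T\to1$. It commutes with $A$.

We shall prescribe points $x_k$ and gradients $g_k=Ax_k+p_k$. Write

$$
\xi_k=\xi(x_k),\qquad v_k=\frac{(p_k^1,\dots,p_k^T)}{a\mu x_k^0}.
$$

In the next two lemmas, index $0$ marks the start of a cycle, and $Q_0$ is not the identity. The actual first step of the algorithm is supplied in Theorem 4.4.

**Lemma 4.2.** *Under Supposition 4.1 there are sequences $x_k,p_k,d_k$ and a diagonal matrix $Q_0$ with the following properties.*

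1. *The entries of $Q_0$ lie in $[\ell,u]$, $q_0^0=\ell$, $\mu x_0^0=1$ and $d_0=-Q_0g_0$. For $k\ge1$, $d_k=-Q_kg_k+\beta_kd_{k-1}$, with $Q_k$ and $\beta_k$ given by (1) and (2). Each $s_k$ is a positive multiple of $d_k$, and $g_{k+1}^\top d_k=0$.*
2. *There is $\rho\in(0,1)$ with $1-\rho=O(a^2/\kappa)$ such that increasing $k$ by $K+1$ multiplies $x_k$, $p_k$ and $d_k$ by $\rho R$.*
3. *We have $x_k^0>0$ and $p_k^\top x_k=0$ for all $k$. Also $v_0=o(1)$, and $v_k=0$ for $0<k<K$. In Case 1, $\|v_K\|=(2+o(1))\omega/\sqrt{T-3}$. In Case 2, $v_K=o(1)$.*
4. *All entries of $\xi_0,\dots,\xi_K$ have modulus in $[1/2,4]$. The negative entries of $\xi_0$ are the first two. For $1\le k\le K$, only the second entry of $\xi_k$ is negative. For $1\le k<K$, $\xi_{k+1}^1-\xi_k^1=(1+o(1))\omega$.*

*Proof.* We construct one cycle from each state in a box and then apply Brouwer's fixed point theorem. We first record some facts that are used repeatedly.

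Every point of the first cycle will satisfy $\mu x^0=1+o(1)$ and $\xi(x)=O(1)$, and its perturbation will satisfy $p^j=o(a)$ for $j\ge1$. We always define $p^0$ by $p^\top x=0$. Thus

$$
p^0=\sum_{j\ge1}c_jp^j,\qquad c_j=-x^j/x^0=c+O(a)=c(1+o(1)).\tag{9}
$$

By (8), both $g=Ax+p$ and $Ax$ have zeroth component $1+o(1)$ and $j$th component $a(\xi^j(x)+o(1))$.

Every step will have a *leading coordinate* $i\ge1$. We write $\theta_k=d_k/d_k^i$ and $s_k=(\sigma_k/\lambda)\theta_k$. We will have $\theta^0=O(a)$, and $\theta^j=o(1)$ for $j\ne0,i$. Then (8) gives

$$
\begin{gathered}
\theta^\top A\theta=\lambda(1+o(1)),\qquad (As)^0=c\sigma(1+o(1)),\\
(As)^j=\sigma(\theta^j+c\theta^0)\quad(j\ge1).
\end{gathered}\tag{10}
$$

In particular, the step that minimizes $f_0$ along $\theta$ has $\sigma=-(1+o(1))(Ax)^\top\theta$. Next, by (7),

$$
|y^0|\ge c|\sigma|/2\quad\Longrightarrow\quad|s^0/y^0|=O\big(a/(c\lambda)\big)=o(\ell),\tag{11}
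$$

and in that event the next entry $q^0$ equals $\ell$. Finally, by (9),

$$
p^\top\theta=\sum_{j\ge1}(\theta^j+c_j\theta^0)p^j.\tag{12}
$$

The coefficient of $p^i$ is $1+o(1)$, and the other coefficients are $o(1)$. So we can prescribe $p^\top\theta$ by choosing $p^i$.

*Step 1: the state and the first move.* Let $\bar\xi=3$ in Case 1 and $\bar\xi=2$ in Case 2, and put $\xi_*=(-1,-1,\bar\xi,\dots,\bar\xi)$. A *state* consists of a vector $\xi\in\mathbb R^T$ and numbers $p_0^j$ $(j\ge1)$ and $q_0^j$ $(j\ge2)$ in the box

$$
\begin{gathered}
|\xi^j-\xi_*^j|\le\frac{T+1-j}{4T}\quad(1\le j\le T),\qquad |p_0^1|\le b,\\
b/2\le p_0^j\le5b,\qquad\ell\le q_0^j\le\bar q\quad(2\le j\le T).
\end{gathered}
$$

Define $x_0$ by $\mu x_0^0=1$ and $\xi(x_0)=\xi$. Set $q_0^0=\ell$, $q_0^1=u/(2|\xi^1|)$ and $d_0=-Q_0g_0$. By (7),

$$
d_0^0=-\ell(1+o(1)),\qquad d_0^1=\tfrac12ua(1+o(1)),\qquad d_0^j=O(\nu\ell)\quad(j\ge2),
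$$

and $d_0^2>0>d_0^3$. With leading coordinate $1$, we get $\theta_0^0=-a(2+o(1))$ and $\theta_0^j=O(\nu a)$ for $j\ge2$.

Let $x_1$ minimize $f_0$ along $d_0$. Then $\sigma_0=a(2-\xi^1+o(1))$ and

$$
\xi_1=(2,\xi^2,\dots,\xi^T)+o(1).
$$

*Step 2: the short moves (Case 1 only).* For $1\le k<K$, set $p_k=0$, compute $d_k$ as in property 1, and let $x_{k+1}$ minimize $f_0$ along $d_k$. The leading coordinate remains $1$.

We claim that for $0\le k<K$ we have $\sigma_k>0$, $d_k^1>0$, $d_k^2>0>d_k^3$, and

$$
\begin{gathered}
\theta_k^0=-a(2+k\omega+o(1)),\qquad\theta_k^j=O(\nu a)\quad(j\ge2),\\
\mu x_{k+1}^0=1+O(a^2),\qquad\xi_{k+1}=(2+k\omega,\xi^2,\dots,\xi^T)+o(1).
\end{gathered}\tag{13}
$$

To keep errors from compounding, we induct on the signs and on the following weaker bounds. They follow from (13) because $k\omega\le1+\omega$:

$$
\begin{gathered}
-4a\le\theta_k^0\le-a,\qquad|\theta_k^j|\le\sqrt\nu\,a\quad(j\ge2),\\
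|\mu x_{k+1}^0-1|\le a,\qquad\|\xi_{k+1}\|_\infty\le4,\qquad\xi_{k+1}^2<0<\xi_{k+1}^3.
\end{gathered}\tag{14}
$$

Step 1 covers $k=0$. Suppose the signs and (14) hold up to index $k-1$. Write $\sigma=\sigma_{k-1}$ and $y=y_{k-1}=As_{k-1}-p_{k-1}$. The vector $p_{k-1}$ vanishes unless $k=1$. In that case it is $o(\sigma)$, and its entries with $j\ge2$ are positive. Since $c$ is fixed, (10) gives $\|y\|=O(\sigma)$ and

$$
y^0=c\sigma(1+o(1)),\qquad y^1=\sigma(1+o(1)),\qquad y^j\le-ca\sigma/2\quad(j\ge2).\tag{15}
$$

The secant ratio is therefore $(1+o(1))/\lambda$ in coordinate $1$ and $O(\sqrt\nu/\lambda)$ in the coordinates $j\ge2$. With (11), this shows that $q_k^0=\ell$ and $q_k^j\le\bar q$ for $j\ge1$. Consequently,

$$
Q_kg_k=\big(\ell(1+o(1)),\,O(\nu\ell),\dots,O(\nu\ell)\big).
$$

Since $g_k^\top d_{k-1}=0$, the DLS term is

$$
\beta_kd_{k-1}=\frac{(g_k^\top y)_+}{y^\top\theta_{k-1}}\,\theta_{k-1}=(c+o(1))\,\theta_{k-1}.
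$$

Hence $d_k^1=c+o(1)$. The signs of $d^2$ and $d^3$ persist, because $g_k^2<0<g_k^3$. Now use the identities

$$
\theta_k-\theta_{k-1}=\frac{(Q_kg_k)^1\,\theta_{k-1}-Q_kg_k}{d_k^1},\qquad-g_k^\top\theta_k=\frac{g_k^\top Q_kg_k}{d_k^1},
$$

together with $\ell/c=\omega a$. They give

$$
\theta_k^0-\theta_{k-1}^0=-\omega a(1+o(1)),\qquad\theta_k^j-\theta_{k-1}^j=O(\nu\omega a)\quad(j\ge2),
$$

and $\sigma_k=\omega a(1+o(1))$. So this step changes $\mu x^0$ by $O(\omega a^2)$, the first entry of $\xi(x)$ by $\omega(1+o(1))$, and its other entries by $O(\omega a)$.

These increment estimates use only (14), so they are uniform in $k$. Summing them proves (13) at index $k$, and hence (14). The induction is complete.

*Step 3: the turning point.* In both cases we now have $\xi_K=(\bar\xi,\xi^2,\dots,\xi^T)+o(1)$. Write $\sigma=\sigma_{K-1}$, and choose $p_K$ as follows:

- $p_K^2=0$;
- $p_K^3$ is chosen so that $y_{K-1}^3=\xi^3s_{K-1}^3/u$;
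- for $j\ge4$, $p_K^j=-2\omega a/(T-3)$ in Case 1 and $p_K^j=0$ in Case 2;
- $p_K^1$ is chosen by (12) so that $p_K^\top d_{K-1}=0$.

Then $g_K^\top d_{K-1}=0$. Since $s_{K-1}^3\ne0$, we have $q_K^3=u/\xi^3$. By (10) and (12),

$$
p_K^3=p_{K-1}^3+O(a\sigma),\qquad p_K^1=O\Big(a\sum_{j\ge2}|p_K^j|\Big)=O(a\sigma).
$$

In Case 1, $p_{K-1}=0$ and $\sigma=\omega a(1+o(1))$. This gives the stated value of $\|v_K\|$. By (9), $p_K^0=-2c\sigma(1+o(1))$, so $y_{K-1}^0=-c\sigma(1+o(1))$. The other coordinates contribute $O(a\sigma)$ to $g_K^\top y_{K-1}$. This product is therefore negative, and $\beta_K=0$. The estimates in (15) still hold in the coordinates $j\ne0,3$.

In Case 2, $K=1$ and $p_1^j=O(b)$ for $j\ge1$, so $v_K=o(1)$. We have $y_0^0=c\sigma(1+o(1))$ and $y_0^1=\sigma(1+o(1))$. For $j=2$ and $j\ge4$,

$$
y_0^j=O(a^2)-p_0^j\le-b/3,\qquad\lambda s_0^j=o(b).
$$

Moreover, $g_1^\top y_0=O(ca)$. For DPRP this gives $\beta_1=O(ca)$. For DLS, the bound $-g_0^\top d_0\ge\ell/2$ gives $\beta_1=O(c/\sqrt{u\ell})$. Thus $\beta_1=O(\sqrt\nu)$ for both methods.

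In either case, $q_K^0=\ell$ by (11), and $q_K^j\le\bar q$ for $j\ne0,3$.

*Step 4: the return move.* By Step 3, the direction $d_K=-Q_Kg_K+\beta_Kd_{K-1}$ satisfies

$$
d_K^0=-\ell(1+o(1)),\qquad d_K^3=-ua(1+o(1)),\qquad d_K^2>0.
$$

With leading coordinate $3$,

$$
\theta_K^0=a(1+o(1)),\qquad\theta_K^1=O(\sqrt\nu),\qquad\theta_K^j=O(\nu a)\quad(j=2\text{ or }j\ge4).
$$

Let $s_K$ be $1+\nu^{1/4}$ times the step that minimizes $f_0$ along $d_K$, and put $P=K+1$. Then $\sigma_K=-a(1+\xi^3+o(1))$, so $s_K$ is a positive multiple of $d_K$. Also,

$$
\xi_P=(\bar\xi,\xi^2,-1,\xi^4,\dots,\xi^T)+o(1),\qquad(Ax_P)^\top\theta_K=-b(1+\xi^3+o(1)).
$$

Choose $p_P$ as follows:

- $p_P^j=b$ for $j=1$ and $j\ge4$;
- $p_P^2$ is chosen so that $y_K^2=2|\xi_P^2|\,s_K^2/u$, which gives $p_P^2=O(a^2)$;
- $p_P^3$ is chosen by (12) so that $g_P^\top d_K=0$, which gives $p_P^3=b(1+\xi^3+o(1))$.

By (9) and (10), $y_K^0=c\sigma_K(1+o(1))$ and $y_K^3=\sigma_K(1+o(1))$. For $j=1$ and $j\ge4$, both $(As_K)^j$ and $\lambda s_K^j$ are $o(b)$, while $p_K^j$ is either nonpositive or $O(a^2)$. Hence $y_K^j\ge b/2$ for these $j$. Using (11) and $s_K^2\neq0$, we obtain

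$$
q_P^0=\ell,\qquad q_P^2=\frac u{2|\xi_P^2|},\qquad q_P^j\le\bar q\quad(j\ne0,2).
$$

Finally, $g_P^\top y_K=c\sigma_K(1+o(1))+O(a^2)<0$. Thus $\beta_P=0$ and $d_P=-Q_Pg_P$.

*Step 5: closing the cycle.* Put $\rho=\mu x_P^0$. Every $s_k^0$ is negative, and $\sum_{k\le K}|\sigma_k|=O(a)$. Hence

$$
0<1-\rho=O(\mu a^2/\lambda)=O(a^2/\kappa).
$$

The triple $(\rho^{-1}R^{-1}x_P,\ \rho^{-1}R^{-1}p_P,\ R^{-1}Q_PR)$ has the form prescribed in Step 1. Its vector $\xi$ is

$$
(\xi^2,-1,\xi^4,\dots,\xi^T,\bar\xi)+o(1),
$$

whose $j$th entry is within $(T-j)/(4T)+o(1)$ of $\xi_*^j$. By Step 4, the other state variables also lie in their intervals.

We have thus defined a map from the box to itself. It is continuous, since none of the denominators above, including those of the secant ratios, vanishes. By Brouwer's theorem it has a fixed point, at which

$$
(x_P,p_P,d_P)=(\rho Rx_0,\ \rho Rp_0,\ \rho Rd_0).
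$$

Formulas (1) and (2) are unchanged by a common positive scaling and are equivariant under coordinate permutations. Extending the sequences by property 2 therefore preserves property 1. Properties 3 and 4 were established along the way. □

**Lemma 4.3.** *There is a $C^1$ function $F$ on $\mathbb R^{T+1}$, positively homogeneous of degree two and smooth away from the origin, such that $\nabla F(x_k)=g_k$ for all $k$ and*

$$
0.95A\preceq\nabla^2F(x)\preceq1.05A\qquad(x\ne0).
$$

*Proof.* By property 2, the pairs $(\xi_k,v_k)$ are the $T$ cyclic shifts of those with $0\le k\le K$. By property 4, points with different sign patterns are at distance at least $1$. The only distinct points that share a sign pattern are $\xi_1,\dots,\xi_K$ in Case 1, or a common shift of them.

Place a bump of slope $v_0$ and radius $1/3$ at $\xi_0$. Place a bump of slope $v_K$ at $\xi_K$, with radius $\omega/2$ in Case 1 and radius $1/3$ in Case 2. Let $\phi$ be the sum of these bumps and their cyclic shifts. The supports are disjoint, and each contains only one of the points $\xi_k$. By property 3 and the choice of $T$,

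$$
\phi(\xi_k)=0,\qquad\nabla\phi(\xi_k)=v_k,\qquad\|\nabla^2\phi\|\le1/25.
$$

Set $F=f_0+\Phi$, where

$$
\Phi(x)=\frac{(a\mu x^0)^2}{\lambda}\,\phi(\xi(x))\quad(x^0>0),\qquad\Phi(x)=0\quad(x^0\le0).
$$

Since $\phi$ has compact support, $\Phi$ is smooth away from the origin. By homogeneity it is $C^1$ everywhere. For $j\ge1$ we have $\partial_j\Phi(x_k)=p_k^j$. Euler's identity gives $\nabla\Phi(x_k)^\top x_k=2\Phi(x_k)=0=p_k^\top x_k$, so the zeroth components agree as well.

To bound the Hessian, use the variables $X=\sqrt\mu\,x^0$ and $Z^j=\sqrt\lambda\,(x^j+cx^0)$, in which $f_0$ has Hessian $I$. With $e=a\sqrt{\mu/\lambda}\le a$, we have $\Phi=e^2X^2\phi(Z/(eX))$. Therefore

$$
\Phi_{ZZ}=\nabla^2\phi,\qquad\Phi_{XZ}=e(\nabla\phi-\nabla^2\phi\,\xi),\qquad\Phi_{XX}=e^2(2\phi-2\xi^\top\nabla\phi+\xi^\top\nabla^2\phi\,\xi).
$$

On the support of $\phi$, the quantities $\xi$, $\phi$ and $\nabla\phi$ are $O(1)$. So this Hessian has norm at most $1/25+O(a)\le1/20$. □

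**Theorem 4.4.** *There are absolute constants $n_0$ and $C$ with the following property. Let Supposition 4.1 hold, let $n\ge n_0$ and $\eta>0$, and choose either method. Then there are a function $f$ on $\mathbb R^n$ satisfying Supposition 2.1 and a starting point for which Algorithm 1 gives*

$$
\Delta_k\ge\tfrac12\Delta_1\exp(-Ck/\Gamma)>0\qquad\text{for all }k\ge1.\tag{16}
$$

*For every $N$, there is also a $C^\infty$ function satisfying Supposition 2.1 that gives the same $x_k$ and $\Delta_k$ for $k\le N$.*

*Proof.* Take $n_0=T+2$. Larger dimensions are covered by adding quadratic terms of curvature $\lambda$ in coordinates that start at zero. We must enter the orbit of Lemma 4.2 by a steepest descent step, and we must account for the restart test.

Choose $\Lambda\in[0.7M,0.8M]$ at distance at least $M/(40T)$ from each of $1/q_0^1,\dots,1/q_0^T$. Define $s\in\mathbb R^{T+1}$ by

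$$
s^j=\frac{g_0^j}{1/q_0^j-\Lambda}\quad(j\ge1),\qquad g_0^\top s=0,
$$

and put $y=g_0+\Lambda s$. For $j\ge1$ we have $s^j\ne0$, $s^j=O(a/\lambda)$ and $s^j/y^j=q_0^j$. Also $s^0=O(a^2/\lambda)=o(\ell)$ and $y^0=1+o(1)$. Hence formula (1), applied to $(s,y)$, gives exactly $Q_0$.

Along the orbit, the quantity $|g_k^\top y_{k-1}|\,\|d_{k-1}\|/\|g_k\|$ is bounded. It is homogeneous of degree two under scaling. Multiply the orbit and $s$ by a positive number so small that this quantity stays below $\eta$. By homogeneity, $F$ still has the prescribed gradients.

Now add one coordinate $z$ and consider $F(x)+\frac\Lambda2z^2$. Let $f$ be this function plus the bump with centre $(x_0-s,W)$, radius $W/2$ and slope

$$
\big(-\Lambda s-\nabla F(x_0-s),\ 0\big).
$$

The slope does not depend on $W$, and the bump vanishes near $z=0$. For large $W$,

$$
0.94A'\preceq\nabla^2f\preceq1.06A',\qquad A'=\operatorname{diag}(A,\Lambda),\tag{17}
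$$

holds with a positive margin away from the line $x=0$. Since $f$ is $C^1$, it satisfies Supposition 2.1. Its minimum value is $0$, attained at the origin.

Start Algorithm 1 at $(x_0-s,W)$, where the gradient is $(-\Lambda s,\Lambda W)$. The steplength $1/\Lambda$ leads to $(x_0,0)$, and it is exact because $g_0^\top s=0$. The restart test at this point reads

$$
\|g_0\|^2\,\Lambda\sqrt{\|s\|^2+W^2}\ge\eta\|g_0\|,
$$

which holds for large $W$. The next direction is therefore $(-Q_0g_0,0)$. From then on $z$ stays zero and the restart test never holds. By property 1 and strict convexity, the algorithm follows the orbit.

The objective decreases at every step and is multiplied by $\rho^2$ every $K+1$ steps. Numbering the iterates from the actual starting point, we get

$$
\Delta_k\ge\Delta_1\rho^{2+2k/(K+1)}\qquad(k\ge1).
$$

Here $\rho^2\ge1/2$ and $-\log\rho=O(a^2/\kappa)$. In Case 1, $K\ge c/\sqrt{u\ell}$ and $u\ell\le1$. In Case 2, $\Gamma=O(\kappa/a^2)$. Thus $\Gamma=O(\kappa(K+1)/a^2)$ in both cases, which proves (16).

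For the last assertion, choose $\tau>0$ smaller than the zeroth coordinates of the iterates $1,\dots,N$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Keeping the starting bump fixed, replace $\Phi(x)$ for $x^0>0$ by

$$
\psi\big(\delta\log(x^0/\tau)\big)\,\Phi(x).
$$

The new term vanishes near $x=0$, so the new objective is $C^\infty$. By homogeneity, the Hessian of this term is $\psi\nabla^2\Phi+O(\delta)$, uniformly in $x$. Hence (17) persists for small $\delta>0$.

The values and gradients at the iterates $1,\dots,N$ are unchanged. The same holds at the starting point if $\tau$ is also taken below its zeroth coordinate, which is positive. The minimum value is unchanged as well. □

For fixed $n,m,M,\ell,u,\eta$, let $N(\varepsilon)$ be the worst-case number of iterations that Algorithm 1 needs to reach $\Delta_k\le\varepsilon\Delta_0$. The worst case is taken over all starting points and all $C^\infty$ functions satisfying Supposition 2.1.

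**Corollary 4.5.** *Let Supposition 4.1 hold and let $n\ge n_0$. For all $\varepsilon$ below a threshold depending on the parameters,*

$$
N(\varepsilon)=\Theta\big(\Gamma\log(1/\varepsilon)\big),
$$

*with absolute implied constants. In particular, if $m\le1\le M$, $[\ell,u]=[1/M,1/m]$ and $\kappa\ge C_0$, then*

$$
N_{\rm DPRP}(\varepsilon)=\Theta\Big(\kappa^2\log\frac1\varepsilon\Big),\qquad
N_{\rm DLS}(\varepsilon)=\Theta\Big(\kappa^2\big(1+\sqrt{mM}\big)\log\frac1\varepsilon\Big).
$$

*For $m=1$, the second order is $\kappa^{5/2}\log(1/\varepsilon)$.*

*Proof.* The upper bounds follow from Theorems 3.1 and 3.3. The lower bounds follow from Theorem 4.4, because $\Delta_0/\Delta_1$ does not depend on the horizon $N$. For the special safeguards, $u/\ell=u\ell M^2=\kappa$ and $u\ell=1/(mM)$. □

**Remark 4.6.** By (17), every step in these examples decreases $f$ by at least $0.44\,\alpha_k|g_k^\top d_k|$. The runs therefore satisfy the Wolfe conditions of [11] whenever the sufficient decrease parameter $\delta_1$ is at most $2/5$.

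Suppose that an estimate $\|x_k-x^*\|\le Bj^k$, as in [11, Theorem 4.3], holds for all such Wolfe runs on all $C^2$ functions satisfying Supposition 2.1. Suppose also that $B$ and $j$ depend only on $n$, $m$, $M$, $\Delta_0$ and the parameters of the algorithm. Under the hypotheses of Theorem 4.4, the inequality $\|x_k-x^*\|^2\ge2\Delta_k/M$ then forces

$$
j\ge\exp\big(-C/(2\Gamma)\big)\ge1-\frac C{2\Gamma}.
$$

## 5. Conclusions

Under Supposition 4.1 and in dimension at least $n_0$, the worst-case order of both methods with exact line search is determined in $\kappa$, $\ell$ and $u$ simultaneously. The secant rule can cost the full factor $u/\ell$ relative to steepest descent. When $u\ell$ is small, DLS loses a further factor $(u\ell)^{-1/2}$, which the change in Remark 3.4 removes.

The constant $n_0$ is large, and we have not tried to reduce it. The example that is slow for all $k$ is not twice differentiable at its minimizer, while the $C^\infty$ examples depend on the target accuracy. We do not claim sharpness when $u\ell M^2$ is small, and the upper bounds are proved only for exact line search.

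## REFERENCES

[1] Y. H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.*, **13** (2002), 693–701.

[2] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[3] E. de Klerk, F. Glineur and A. B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, *Optim. Lett.*, **11** (2017), 1185–1199.

[4] X. L. Dong, H. Liu, Y. L. Xu and X. M. Yang, Some nonlinear conjugate gradient methods with sufficient descent condition and global convergence, *Optim. Lett.*, **9** (2015), 1421–1432.

[5] J. C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.*, **2** (1992), 21–42.

[6] G. H. Golub and Q. Ye, Inexact preconditioned conjugate gradient method with inner-outer iteration, *SIAM J. Sci. Comput.*, **21** (1999), 1305–1320.

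[7] L. Han, G. Yu and L. Guan, Multivariate spectral gradient method for unconstrained optimization, *Appl. Math. Comput.*, **201** (2008), 621–630.

[8] A. V. Knyazev and I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, *SIAM J. Matrix Anal. Appl.*, **29** (2007), 1267–1280.

[9] X. Li and Y. Yuan, Error bounds for diagonal metric updates from secant information, arXiv:2612.36227.

[10] B. Liu, C. Li and Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596.

[11] H. Mohammad, I. M. Sulaiman and M. Mamat, Two diagonal conjugate gradient like methods for unconstrained optimization, *J. Ind. Manag. Optim.*, **20** (2024), 170–187.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[13] M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in *Numerical Analysis*, Lecture Notes in Math., **1066**, Springer, 1984, 122–141.
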